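# The Shortest Estimation Interval for Linear Quadratic Control with an Unknown Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with Q-functions estimates $p=(n+m)(n+m+1)/2$ parameters in order to update a gain with $mn$ entries. We ask how many readings of an unknown quadratic cost are needed to find the optimal gain of a known, noise-free, controllable plant with $n$ states and $m$ independent inputs. If the state can be reset, $O(mn)$ readings suffice. On one trajectory fixed in advance, exact determination for all positive definite costs, cross terms included, takes precisely $p-\nu$ steps, where $\nu$ is the controllability index. Nevertheless, $O(mn)$ exact readings on one trajectory give any prescribed accuracy over a compact class of costs.

The precision of the readings accounts for this gap. With bounded signals and reading noise of size $\delta\to0$, a gain error $O(\delta^\rho)$, $0<\rho\le1$, takes $\Theta(mn+\rho n^2)$ steps for all single-input plants and for generic multi-input plants. The lower bound covers adaptive and randomized learners. For a delay line, the gap between $n$ and $n^2$ appears already at polynomially small noise.

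## 1 Introduction

Bradtke, Ydstie, and Barto [2] improve a stabilizing controller by fitting its Q-function to the costs observed over an interval of $N$ steps. Their flexible beam has 231 Q-function parameters. The method succeeds with $N=500$ and fails with $N=100$, which they explain by the number of parameters. However, the improvement step uses only 21 of the 231. Could a well-chosen exploration signal reveal those 21 in a much shorter interval? We show that on one trajectory the exact values take 211 steps, while arbitrarily good approximations take only 63. In general, the quadratic part of the interval length is proportional to the fraction of the measured digits that must survive in the answer.

Earlier work mostly estimates a whole quadratic form or assumes that the cost is known. Krauth, Tu, and Recht [5] analyze estimation of the whole Q-function under process noise. Mhammedi et al. [8] recover the whole state cost matrix from at least order $n^2$ samples. If the cost is known, then $n+m$ steps suffice, since van Waarde [10] identifies a noise-free plant in that time. Lopez, Alsalti, and Müller [7] give a Q-learning method for known costs.

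The closest work is that of Wu, Zhu, and Su [13]. In continuous time and with known weights, they isolate the rank condition needed for policy improvement alone, and note that it requires at least $mn$ equations. Their condition tests given data. We determine how long a trajectory must be to produce sufficient data when the cost is unknown, and we know of no earlier result of this kind.

Several ingredients are classical. The optimal gain depends on the cost only through its Popov function [11], an invariance known in reinforcement learning as potential-based shaping [9]. Our calculus of shifted quadratic forms is a discrete analogue of that in [12]. The exact experiment uses products of shift register sequences, as studied by Key [4]. The gap between exact and arbitrarily accurate determination resembles the gap between tensor rank and border rank [1].

## 2 Problem Statement

The plant is
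$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
Throughout, $\{A,B\}$ is controllable and $B$ has full column rank. The controllability indices are $\nu=\nu_1\ge\dots\ge\nu_m\ge1$, and they sum to $n$.

Write $z=[x,u]$. The one step cost is $C(z)=z'Cz$, where $C$ is positive definite and unknown. We identify quadratic forms with symmetric matrices, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The policy $u=U^*(C)x$ minimizes the undiscounted total cost. Put
$$p=\frac{(n+m)(n+m+1)}2,\qquad q=mn+\frac{m(m+1)}2\le 2mn.$$

A *trajectory of $N$ steps* is a list $z_0,\dots,z_{N-1}$ that obeys (1), with $x_0$ chosen freely. *With resets*, any list is allowed. A list *determines the gain* if any two positive definite costs that agree on it have the same optimal gain.

For noisy readings we use the classes
$$\mathcal K=\{C:\tfrac12I\preceq C\preceq2I\},\qquad \mathcal K_0=\{C\in\mathcal K: C(z)=x'Ex+u'u\text{ for some }E\}.$$
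The costs in $\mathcal K_0$ have no cross term, as in [2]. A *learner* knows $A$, $B$ and $\delta$. It generates a trajectory with $\|z_t\|\le1$, possibly adaptively and at random, and reads
$$c_t=C(z_t)+\delta\xi_t,$$
where the $\xi_t$ are independent standard normal variables. It then returns a gain $\hat U$. It has *accuracy $\eta$* on a class if, for every $C$ in the class, $\|\hat U-U^*(C)\|\le\eta$ with probability at least $1/2$.

For $0<\rho\le1$, let $N(\rho)$ be the least $N$ for which learners with $N$ steps achieve accuracy $O(\delta^\rho)$ on $\mathcal K$ as $\delta\to0$.

Giving the learner the plant and the choice of $x_0$ strengthens the lower bounds. For the upper bounds, these can be replaced by a preliminary phase without the amplitude limit: $n+m$ steps for identification [10] and $\nu$ steps for steering. Theorems 1 and 2 also hold with a discount factor $0<\gamma<1$. One replaces $\{A,B\}$ by $\{\sqrt\gamma A,\sqrt\gamma B\}$ and $z_t$ by $\gamma^{t/2}z_t$, which for fixed $N$ changes amplitudes and noise by bounded factors.

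The letters $K$ and $\kappa$ denote positive constants that may depend on the plant and on the integer parameters of an experiment. They do not depend on $\delta$ or on the cost.

## 3 Q-functions and the Relevant Part of the Cost

For a stabilizing policy $U$, the matrix $H$ of the Q-function is the unique solution of
$$C(z)=H(z)-H([x^+,Ux^+]),\qquad x^+=Ax+Bu. \tag{2}$$
This defines a linear bijection between the forms $C$ and $H$. The improved policy is $-H_{22}^{-1}H_{21}$. We now describe the part of $C$ that these two blocks contain.

Brunovský's normal form [3] gives linear coordinates $y^a_i$ for $z$, where $1\le a\le m$ and $0\le i\le\nu_a$. Those with $i<\nu_a$ are coordinates for $x$. The trajectories are exactly the sliding windows $z_t=(y^a_{t+i})$ of $m$ arbitrary real sequences, which we call *channels*. The equilibria $x=Ax+Bu$ correspond to constant sequences, and they form a space of dimension $m$.

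Let $\mathcal Q_k$ be the space of quadratic forms in the variables with $i\le\nu_a-k$. Thus $\mathcal Q_0$ consists of all forms, $\mathcal Q_1$ consists of the forms in $x$, and $\mathcal Q_{\nu+1}=0$. Let $\sigma$ raise every subscript by one, and put $D=\sigma-1$. For $P\in\mathcal Q_1$,
$$(DP)(z_t)=P(x_{t+1})-P(x_t).$$

The quadratic monomials fall into *chains* $f,\sigma f,\sigma^2f,\dots$. Each chain has at most $\nu+1$ members, of which only the last lies outside $\mathcal Q_1$. Hence there are $p-n(n+1)/2=q$ chains. Let $\Phi(C)\in\mathbb R^q$ list the sums of the coefficients of $C$ along the chains. A finite sequence with zero sum is uniquely a combination of adjacent differences. It follows that $D$ is injective and that
$$\mathcal Q_k\cap\ker\Phi=D\mathcal Q_{k+1}. \tag{3}$$
In particular, the forms in $\ker\Phi$ vanish on the equilibria.

Let $C^{ab}_{ij}$ be the entries of $C$ in these coordinates. Up to factors of two, the chain sums are the coefficients of the Popov functions
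$$\Psi^{ab}(s)=\sum_{i,j}C^{ab}_{ij}s^{i-j},\qquad a\le b. \tag{4}$$
For $a<b$ there are $q_{ab}=\nu_a+\nu_b+1$ coefficients. For $a=b$ the function is a polynomial in $s+1/s$ with $q_{aa}=\nu_a+1$ coefficients. In both cases, any $q_{ab}$ Hermite interpolation conditions at points $s>1$ determine $\Psi^{ab}$. The numbers $q_{ab}$ sum to $q$.

**Lemma 1.**

*(a) For a stabilizing $U$, the pair $(H_{21},H_{22})$ is an invertible linear function of $\Phi(C)$. The gain $U^*=U^*(C)$ depends only on $\Phi(C)$, and for some symmetric $S$,*
$$\Phi(C)=\Phi\big((u-U^*x)'S(u-U^*x)\big). \tag{5}$$

*(b) A list determines the gain if and only if every form that vanishes on it lies in $\ker\Phi$.*

*(c) For $C,\tilde C\in\mathcal K$ we have $\|U^*(C)-U^*(\tilde C)\|\le K\|\Phi(C-\tilde C)\|$. If $C-\tilde C$ vanishes on the equilibria, we also have $\|U^*(C)-U^*(\tilde C)\|\ge\kappa\|\Phi(C-\tilde C)\|$.*

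All lemmas are proved in the appendices.

## 4 Exact Determination of the Gain

Only $q$ linear functions of the cost matter. A single trajectory, however, cannot reveal them without revealing almost all of the others.

**Theorem 1: (Shortest exact interval).** *The shortest trajectory that determines the gain has exactly $p-\nu$ steps. With resets, $2q$ readings suffice.*

By Lemma 1, $p-\nu$ is also the shortest interval on which the equations (2) determine $H_{21}$ and $H_{22}$.

**Proof:** The upper bound uses the following construction.

**Lemma 2.** *There is a trajectory of $p-\nu$ steps whose first channel takes only the values $\pm1$ and whose evaluation functionals $P\mapsto P(z_t)$ are linearly independent.*

The forms that vanish on this trajectory make up a space of dimension $\nu$. That space contains the $\nu$ independent forms $(y^1_i)^2-(y^1_{i-1})^2$, $1\le i\le\nu$, all of which lie in $\ker\Phi$. By Lemma 1(b), the trajectory determines the gain.

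Conversely, suppose that a trajectory of $N$ steps determines the gain. Let $V_k$ be the space of forms in $\mathcal Q_k$ that vanish on it. Lemma 1(b) and (3) give $V_k\subseteq D\mathcal Q_{k+1}$. The space $D^{-1}V_k$ has the same dimension as $V_k$, and each of its members is constant along the trajectory. Those that vanish at $z_0$ therefore belong to $V_{k+1}$. Thus
$$\dim V_k\le\dim V_{k+1}+1.$$
Since $V_\nu\subseteq D\mathcal Q_{\nu+1}=0$, we obtain $p-N\le\dim V_0\le\nu$.

With resets, let $G$ be the window of $s^t$ in channel $a$, and let $\tilde G$ be the window of $s^{-t}$ in channel $b$, each with zeros in the other channels. Then
$$C(G+\tilde G)-C(G-\tilde G)=4\Psi^{ab}(s).$$
Taking $q_{ab}$ values of $s>1$ for each pair $a\le b$ determines $\Phi(C)$. ∎

## 5 Interval Length and Precision

We now allow approximate answers. The required length then moves linearly in $\rho$ from order $mn$ to order $n^2$.

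**Theorem 2: (Interval length against precision).** *For $0<\rho\le1$,*
$$\tfrac16(mn+\rho n^2)\le N(\rho)\le32\,mn(1+\rho\nu).$$
*If $\nu=\lceil n/m\rceil$, as holds for every single-input plant and for generic plants, the upper bound is at most $64(mn+\rho n^2)$. Even on the smaller class $\mathcal K_0$, accuracy $O(\delta^\rho)$ requires*
$$N\ge\max\Big\{m(n-m),\ \ \rho\,\frac{n(n-m)}2-\nu+1\Big\}. \tag{6}$$
*With resets, the number of readings required on $\mathcal K$ lies between $mn$ and $2q$ for every $\rho$.*

**Proof:** For a given list define
$$\|P\|_\delta^2=\|P\|^2+\delta^{-2}\sum_{t<N}P(z_t)^2.$$
A form with $\|P\|_\delta\le1$ is a change of cost that the readings can barely detect. We use three lemmas about such forms.

**Lemma 3.** *For every integer $r\ge1$ there is an $N\le q(10+4\nu/r)$ with the following property. For each sufficiently small $\delta$, some trajectory of $N$ steps with $\|z_t\|\le1$ satisfies*
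$$\|\Phi(P)\|\le K\delta^{1/(2r)}\|P\|_\delta\qquad\text{for all }P.$$
*If $m=1$ and $r=n+1$, one can take $N=3(n+1)$.*

**Lemma 4.** *Let $n>m$ and $0<\delta<1$. For every trajectory of $N$ steps with $\|z_t\|\le1$ there is a form $P\in\mathcal Q_1$ that vanishes on the equilibria and satisfies*
$$\|P\|_\delta\le1,\qquad\|\Phi(P)\|\ge\kappa\,\delta^{\,2(N+\nu-1)/(n(n-m))}.$$
*The constant $\kappa$ does not depend on the trajectory.*

**Lemma 5.** *Let $\mathcal S$ be a linear space of forms and let $\mu>0$. Suppose that for every list a learner can generate there is a $P\in\mathcal S$ with $\|P\|_\delta\le1$ such that*
$$\|U^*(C+sP)-U^*(C)\|\ge\mu|s|\qquad\text{whenever }C,\ C+sP\in\mathcal K.$$
*Then any accuracy $\eta$ that the learner achieves on $\mathcal K\cap(I+\mathcal S)$ satisfies $\eta\ge\mu/(11\sqrt p)$.*

For the upper bounds, let $\tilde C$ be a least squares fit to the readings within $\mathcal K$, and return $U^*(\tilde C)$. The error $P=\tilde C-C$ is bounded, and $\sum_tP(z_t)^2\le4\delta^2\sum_t\xi_t^2$. Hence $\|P\|_\delta\le K$ with probability at least $1/2$.

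If $\rho\le1/2$, use Lemma 3 with $r=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. By Lemma 1(c), this gives accuracy $O(\delta^\rho)$ in at most $q(10+16\rho\nu)$ steps. If $\rho>1/2$, use a scaled copy of the trajectory of Theorem 1. There $\Phi(P)$ is a linear function of the values $P(z_t)$, so the accuracy is $O(\delta)$. The length is at most $p\le q(\nu+1)\le q(10+16\rho\nu)$. Since $q\le2mn$ and $m\lceil n/m\rceil\le2n$, the stated upper bounds follow. The $2q$ reset readings of Theorem 1 give accuracy $O(\delta)$ in the same way.

For the lower bounds, note that the forms vanishing on the equilibria have codimension $m(m+1)/2$. Among them, choose a complement $\mathcal R$ of $\ker\Phi$. It has dimension $mn$. If $N<mn$, some $P\in\mathcal R$ of unit norm vanishes on the list, and $\|\Phi(P)\|\ge\kappa$. By Lemmas 1(c) and 5, the accuracy cannot tend to zero. Thus $N\ge mn$, with or without resets.

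The same argument within $\mathcal S=\mathcal Q_1$ applies to $\mathcal K_0$. It gives
$$N\ge\dim\mathcal Q_1-\dim\mathcal Q_2-\frac{m(m+1)}2=m(n-m).$$

For $n>m$, Lemmas 4, 1(c) and 5 show that the accuracy on $\mathcal K_0$ is no better than $\kappa\delta^{2(N+\nu-1)/(n(n-m))}$. Letting $\delta\to0$ proves (6). For $n=m$, (6) is trivial. Finally, (6) and $N\ge mn\ge\nu$ give
$$\rho n^2\le2N+2\nu+\rho mn\le5N,$$
so that $mn+\rho n^2\le6N$. ∎

If the readings are exact, the $\delta$ in Lemma 3 becomes a free design parameter. Taking $r=\nu$ shows that $14q$ steps give any prescribed accuracy on $\mathcal K$, for every controllable plant.

The estimator of [2] also works on these short trajectories. Recursive least squares with initial covariance $\delta^{-2}I$ minimizes
$$\|\theta-\hat\theta(0)\|^2+\delta^{-2}\sum_t(c_t-\phi_t'\theta)^2,$$
where $\theta$ lists the parameters of $H$ and $\phi_t'\theta$ is the right side of (2) at $z_t$. Compare the minimizer with the true $\theta$, and convert their difference by (2) into a form $P$. For a fixed policy and initial estimate, $\|P\|_\delta=O(1)$ in probability. By Lemmas 1(a) and 3, the improved policy is then correct to $O(\delta^{1/(2r)})$ in probability, even when $N$ is far below $p$.

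## 6 Two examples

For a controllable plant with the dimensions of the beam in [2], we have $n=\nu=20$, $m=1$, $p=231$ and $q=21$. The results above give the following counts.

| Task | Readings |
|---|---|
| Determine the whole Q-function | at least 231 |
| Determine the gain exactly on one trajectory | exactly 211 |
| Reach any prescribed accuracy on one trajectory, from exact readings | at most 63 |
| Determine the gain exactly with resets | at most 42 |

The guarantee for the 63-step experiment is only $O(\delta^{1/42})$, so it is not a practical design. Some such loss is unavoidable. With the 100 steps tried in [2], inequality (6) rules out every exponent above $119/190$, for any signal and any estimator.

Theorem 2 fixes the plant and lets $\delta$ tend to zero. The second example shows that the effect does not require extremely small noise. The *delay line* is the plant with $x_t=(y_t,\dots,y_{t+n-1})$ and $u_t=y_{t+n}$.

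**Theorem 3: (Separation at polynomial precision).** *There is an absolute constant $K_0$ with the following property. For the delay line with $n\ge26$, $0<\delta\le1/n$ and $1\le N\le n^2$, any accuracy $\eta$ achieved on $\mathcal K_0$ with one trajectory of $N$ steps satisfies*
$$\eta\ge\frac{\delta^{K_0(N+n)/n^2}}{264\,n^3}.$$
*With resets, $2n+1$ readings achieve accuracy $12\delta$ on $\mathcal K$.*

For example, take $\delta=n^{-8}$. With resets, $2n+1$ readings give accuracy $12n^{-8}$. On one trajectory, even accuracy $n^{-4}$ takes $\Omega(n^2)$ steps.

**Proof:** We need a version of Lemma 4 that is uniform in $n$.

**Lemma 6.** *Under the assumptions of Theorem 3, every trajectory with $\|z_t\|\le1$ admits a form $P\in\mathcal Q_1$ of trace zero with $\|P\|_\delta\le1$ and $\|\Phi(P)\|\ge\delta^{K_0(N+n)/n^2}/(2n)$.*

For $C\in\mathcal K$, put $\psi(\omega)=\Psi^{11}(e^{\mathrm i\omega})/(n+1)$. This is a Rayleigh quotient of $C$, so $1/2\le\psi\le2$. By (5),
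$$\psi=h\,|\chi(e^{\mathrm i\omega})|^2,\qquad\chi(s)=1-\sum_{j=0}^{n-1}U^*_js^{n-j},$$
for some $h>0$. Closed-loop stability means that $\chi$ has no zeros in the closed unit disk. Thus $\log\chi$ is analytic there and vanishes at $0$. It follows that $\log h$ is the mean of $\log\psi$, so $h\ge1/2$ and $|\chi|\le2$ on the circle.

Let tildes refer to a second cost in $\mathcal K$, and use the normalized $L^2$ norm on the circle. The function $2\operatorname{Re}(\log\chi-\log\tilde\chi)$ equals $\log\psi-\log\tilde\psi$ less its mean. Hence
$$\|U^*-\tilde U^*\|=\|\chi-\tilde\chi\|\le2\|\log\chi-\log\tilde\chi\|\le\sqrt2\,\|\log\psi-\log\tilde\psi\|\le2\sqrt2\,\|\psi-\tilde\psi\|. \tag{7}$$

If the two costs have equal traces, then $\psi$ and $\tilde\psi$ have the same mean $\bar\psi\le2$. We have $\psi=\bar\psi\,|\chi|^2/\|\chi\|^2$ with $\|\chi\|\ge1$. Since normalization does not increase distances outside the unit ball, $\|\psi-\tilde\psi\|\le8\|\chi-\tilde\chi\|$. Therefore
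$$\|\Phi(C-\tilde C)\|\le\sqrt2\,(n+1)\|\psi-\tilde\psi\|\le12n\,\|U^*-\tilde U^*\|.$$
By Lemma 6, Lemma 5 applies with $\mathcal S=\mathcal Q_1$ and $\mu=\delta^{K_0(N+n)/n^2}/(24n^2)$. As $\sqrt p\le n$, the lower bound follows.

With resets, read the cost at the windows of $\cos(\omega_kt)/\sqrt{n+1}$ and $\sin(\omega_kt)/\sqrt{n+1}$, where $\omega_k=2\pi k/(2n+1)$ and $0\le k\le n$. Omit the zero window. Adding the readings for each $k$ gives $\psi(\pm\omega_k)$ with error variance at most $2\delta^2$. Fit $\tilde C\in\mathcal K$ by least squares at these $2n+1$ frequencies. The discrete Parseval identity gives $\mathbb E\|\psi-\tilde\psi\|^2\le8\delta^2$. So $\|\psi-\tilde\psi\|\le4\delta$ with probability at least $1/2$, and (7) gives accuracy $12\delta$. ∎

## 7 Conclusions

Counting Q-function parameters gives almost the right length for an exact estimation interval: on one trajectory, only $\nu$ steps can be saved. The obstruction is the overlap between consecutive states, and it disappears when resets are allowed. For approximate determination on single-input and generic plants, retaining a fraction $\rho$ of the measured digits takes order $mn+\rho n^2$ steps.

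When the controllability indices are very unequal, our bounds leave a gap between $\rho n^2$ and $\rho mn\nu$. We have not found the best constant in front of $\rho n^2$. We have also assumed that the plant itself is free of noise.

## A Proof of lemma 1

We use the following standard facts [6]. For $C\succ0$ the optimal gain is unique, stabilizing, and a smooth function of $C$. Its Q-function satisfies $U^*=-H_{22}^{-1}H_{21}$.

**(a)** If $H_{21}$ and $H_{22}$ vanish, then $H\in\mathcal Q_1$ and (2) reads $C=-DH$. Conversely, if $C=-DP$ with $P\in\mathcal Q_1$, then $H=P$ solves (2). So the surjective linear maps $C\mapsto(H_{21},H_{22})$ and $\Phi$ have the same kernel.

Adding $DP$ to the cost changes the total cost of every stabilizing policy by $-P(x_0)$. Hence it leaves $U^*$ unchanged. For the optimal policy, $H$ is $(u-U^*x)'H_{22}(u-U^*x)$ plus a form in $x$. Substituting this in (2) gives (5).

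**(b)** Sufficiency follows from (a). Conversely, suppose that the list determines the gain and that $P$ vanishes on it. Given a stabilizing $U$, let $X$ solve $X-(A+BU)'X(A+BU)=I$. For large $\beta$, the cost
$$C=-DX+\beta\|u-Ux\|^2$$
is positive definite and has optimal gain $U$. For small $s\ne0$, the cost $C+sP$ is positive definite and has the same readings, so it has the same gain. By (5), $\Phi(P)=\Phi((u-Ux)'S_U(u-Ux))$ for some symmetric $S_U$.

Apply this to the stabilizing policies given by $y^a_{\nu_a}=\lambda y^a_{\nu_a-1}$ for all $a$, where $\lambda\in\{0,\frac12\}$. We obtain symmetric matrices $S^\lambda$ with
$$\Phi(P)=\Phi\Big(\sum_{a,b}S^\lambda_{ab}(y^a_{\nu_a}-\lambda y^a_{\nu_a-1})(y^b_{\nu_b}-\lambda y^b_{\nu_b-1})\Big).$$
On the right, the sum along the chain ending in $y^a_{\nu_a}y^b_{\nu_b-1}$ is $-2\lambda S^\lambda_{ab}$. Comparing the two values of $\lambda$ shows that $S^{\lambda}=0$ for $\lambda=\frac12$. Thus $\Phi(P)=0$.

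**(c)** By (a), $U^*$ descends to a smooth function on the open image of the positive definite cone under $\Phi$. It is Lipschitz on the compact convex subset $\Phi(\mathcal K)$.

For the reverse bound, let $R_U$ send an equilibrium $z$ to $u-Ux$. If $U$ is stabilizing, then $1$ is not an eigenvalue of $A+BU$, so $R_U$ is invertible. Restricting (5) to the equilibria gives $v'Sv=C(R_{U^*}^{-1}v)$. On the compact set $U^*(\mathcal K)$, the map $U\mapsto R_U^{-1}$ is bounded and Lipschitz. So when the restriction of $C$ to the equilibria is fixed, (5) expresses $\Phi(C)$ as a function of $U^*$ with a uniform Lipschitz constant. ∎

## B Proof of lemma 2

We first choose a periodic sequence $w_t$ over $\mathbb F_2$ with two properties:

1. The span $\mathcal A$ of the sequences $1,w_t,\dots,w_{t+\nu-1}$ is shift invariant.
2. The sequences $1$, $w_{t+i}$ $(0\le i<\nu)$ and $w_{t+i}w_{t+j}$ $(0\le i<j<\nu)$ are linearly independent. Call their span $\mathcal B$.

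For $\nu=1$ repeat $01$, and for $\nu=2$ repeat $0011$. For $\nu\ge3$ take a maximal-length linear shift register sequence of degree $\nu$. Its windows run through all nonzero vectors in $\mathbb F_2^\nu$. The only nonzero Boolean function that vanishes on all of them has degree $\nu$, which gives property 2. The space $\mathcal B$ is spanned by the products of pairs of elements of $\mathcal A$, so it too is shift invariant.

Put $y^1_0=1$ and $y^1_{t+1}=(-1)^{w_t}y^1_t$. As a basis of linear forms in $z$, take $L_0=y^1_0$, the forms $L_i=(y^1_0-y^1_i)/2$ for $1\le i\le\nu$, and the coordinates of the other channels. The values $L_i(z_t)$ are integers, and
$$L_0(z_t)\equiv1,\qquad L_i(z_t)\equiv w_t+\dots+w_{t+i-1}\pmod2.$$

Take all quadratic monomials in this basis except $L_1^2,\dots,L_\nu^2$. Evaluating these $p-\nu$ forms at $t=0,\dots,p-\nu-1$ gives a square matrix. Its determinant is an integer polynomial in the samples of channels $2,\dots,m$. It suffices to show that this polynomial is nonzero, since it is then nonzero at some real point.

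Reduce modulo 2, and for $a\ge2$ substitute $y^a_t=\sum_{i=0}^{\nu_a}\alpha_{a,i}^t$, where the $\alpha_{a,i}$ are independent indeterminates. Work over the field $\mathbb F_2(\alpha)$. By the Vandermonde determinant, the coordinates of channel $a$ span the same space of sequences as the $\alpha_{a,i}^t$. Since $L_i^2\equiv L_0L_i$ along the trajectory, our $p-\nu$ sequences span
$$\mathcal B\ \oplus\ \bigoplus_\alpha\alpha^t\mathcal A\ \oplus\ \bigoplus_{\{\alpha,\alpha'\}}\operatorname{span}\{(\alpha\alpha')^t\},$$
where $\alpha=\alpha'$ is allowed. The sum is direct, because its terms lie in distinct eigenspaces of the shift by one period of $w$. Counting gives dimension $p-\nu$, so our sequences are a basis.

This space is shift invariant. By the Cayley–Hamilton theorem, each of its members obeys a monic recurrence of order $p-\nu$. A member whose first $p-\nu$ terms vanish is therefore zero, and the determinant is nonzero. ∎

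## C Proof of lemma 3

Fix a pair $a\le b$ and a number $\lambda>1$. Put
$$\ell=\min(r,q_{ab}),\qquad\nu'=\max(\nu_a,\nu_b),\qquad\epsilon=\delta^{1/(2\ell)}\le\delta^{1/(2r)}.$$
Define the slow chirp $g_t=\lambda^te^{\epsilon t^2}$. A *segment* consists of $\nu'$ zeros in all channels, followed by $3\ell+\nu'$ samples indexed from $t=0$. In these samples channel $a$ carries $g_t$ and channel $b$ carries $\epsilon^\ell/g_t$. The two signals are added if $a=b$, and the other channels are zero.

Let $\|P\|_\delta\le1$. Since $g_{t+i}=g_t(\lambda e^{2\epsilon t})^ie^{\epsilon i^2}$, for $0\le t<3\ell$ we have
$$P(z_t)=g_t^2F_\epsilon(2\epsilon t)+2\epsilon^\ell G_\epsilon(2\epsilon t)+O(\epsilon^{2\ell}),$$
where
$$F_\epsilon(\tau)=\sum_{i,j}P^{aa}_{ij}e^{\epsilon(i^2+j^2)}(\lambda e^\tau)^{i+j},\qquad G_\epsilon(\tau)=\sum_{i,j}P^{ab}_{ij}e^{\epsilon(i^2-j^2)}(\lambda e^\tau)^{i-j}.$$

Expand both functions in $\tau$, and use $|P(z_t)|\le\delta=\epsilon^{2\ell}$. This gives
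$$\sum_{k<2\ell}\alpha_k\,g_t^2t^k+\sum_{k<\ell}\beta_k\,t^k=O(\epsilon^{2\ell}),\qquad0\le t<3\ell,$$
with
$$\alpha_k=\frac{(2\epsilon)^kF_\epsilon^{(k)}(0)}{k!},\qquad\beta_k=\frac{2\epsilon^\ell(2\epsilon)^kG_\epsilon^{(k)}(0)}{k!}.$$
As $\epsilon\to0$, the matrix of this square system tends to a confluent Vandermonde matrix with the distinct nodes $\lambda^2$ and $1$. Its inverse is therefore bounded for small $\epsilon$. Hence $\beta_k=O(\epsilon^{2\ell})$, and $G_\epsilon^{(k)}(0)=O(\epsilon)$ for $k<\ell$.

Replacing $G_\epsilon$ by $G_0$ changes these derivatives by $O(\epsilon)$. But $G_0(\tau)=\Psi^{ab}(\lambda e^\tau)$, where $\Psi^{ab}$ is the function (4) for $P$. So the derivatives of $\Psi^{ab}$ of orders $0,\dots,\ell-1$ at $\lambda$ are $O(\epsilon)$.

For each pair, use $\lceil q_{ab}/\ell\rceil$ segments with distinct values of $\lambda$, and concatenate all the segments. Windows extend only forward, and a segment that uses channel $c$ begins with at least $\nu_c$ zeros. So the windows used above see no other segment. Hermite interpolation now gives $\|\Phi(P)\|\le K\delta^{1/(2r)}$. The signals are bounded uniformly in $\delta$, so a constant rescaling ensures $\|z_t\|\le1$ and changes only $K$.

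Since $\nu'/\ell\le1+\nu/r$, the total length is at most
$$\sum_{a\le b}\frac{2q_{ab}}{\ell}(3\ell+2\nu')\le q(10+4\nu/r).$$
If $m=1$ and $r=n+1$, there is one segment, and only its $3(n+1)$ used windows are needed. ∎

## D Proof of lemma 4

We replace the dimensions in the proof of Theorem 1 by determinants. The following subsidiary lemma will also be used for Lemma 6.

Fix integers $1\le n_c\le L$ for $c=1,\dots,M$. Let $\mathcal W_k$ be the space of vectors $v=(v^1,\dots,v^M)$ of real polynomials in $\zeta$ with $\deg v^c<n_c-k$. Give it the Euclidean norm of the coefficients. Let $\Lambda_1,\dots,\Lambda_T$ be linear functionals on all polynomial vectors, and suppose that
$$|\Lambda_\tau(\zeta^jv)|\le\Gamma\|v\|\qquad(v\in\mathcal W_0,\ 0\le j<J).$$
Define
$$\|v\|_*^2=\|v\|^2+\sum_{\tau=1}^T\sum_{j<J}\Lambda_\tau(\zeta^jv)^2.$$

**Lemma D1.** *For $0\le k<L$, let $X_k$ be a subspace of $\{v(0):v\in\mathcal W_k\}$, and suppose that $d=\sum_k\dim X_k>0$. Then for some $k$ there is a $v\in\mathcal W_k$ with $v(0)\in X_k$ such that*
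$$\|v\|_*=1,\qquad\|v(0)\|^2\ge(1+\Gamma^2)^{-T(J+L-1)/d}.$$

**Proof:** Let $g(\mathcal W)$ be the determinant of the form $\|\cdot\|_*^2$ on a subspace $\mathcal W$, taken in a basis orthonormal for $\|\cdot\|$. If a form dominates the identity, then adding the square of a functional of norm at most $\Gamma$ multiplies its determinant by at most $1+\Gamma^2$. Hence
$$g(\mathcal W_0)\le(1+\Gamma^2)^{TJ}.$$
Multiplication by $\zeta$ preserves $\|\cdot\|$, and $\|v\|_*^2\le\|\zeta v\|_*^2+\sum_\tau\Lambda_\tau(v)^2$. Hence, for $k\ge1$,
$$g(\mathcal W_k)\le(1+\Gamma^2)^T\,g(\zeta\mathcal W_k).$$

The space $\mathcal W_k$ is the orthogonal sum of its constant vectors and $\zeta\mathcal W_{k+1}$. The Schur complement formula gives $g(\mathcal W_k)=g(\zeta\mathcal W_{k+1})\det S_k$, where
$$S_k(v_0)=\min\{\|v\|_*^2:v\in\mathcal W_k,\ v(0)=v_0\}.$$
Since $\mathcal W_L=0$, multiplying these relations yields
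$$\prod_{k<L}\det S_k\le(1+\Gamma^2)^{T(J+L-1)}.$$

Each $S_k$ dominates the identity. By interlacing, restricting it to $X_k$ cannot increase its determinant. So one of the $d$ eigenvalues of these restrictions is at most $(1+\Gamma^2)^{T(J+L-1)/d}$. Take the minimizing $v$ for the corresponding eigenvector, and normalize it. ∎

**Proof of Lemma 4:** Let $c$ index the chains that meet $\mathcal Q_1$. Let $f_c$ be the first monomial of chain $c$, and let $n_c\le\nu$ be the number of its members in $\mathcal Q_1$. For $v\in\mathcal W_0$ put
$$P_v=\sum_cv^c(\sigma-1)f_c\in\mathcal Q_1,$$
where each polynomial $v^c$ is evaluated at the operator $\sigma-1$. The chain sums of $P_v$ are the entries of $v(0)$.

Extend the channels by zeros, write $f_c(t)=f_c(z_t)$, and let $\sigma$ act on sequences as the forward shift. For any polynomial vector $v$, the formula for $P_v$ then defines a sequence $h_v(t)$. It equals $P_v(z_t)$ when $v\in\mathcal W_0$.

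Take $T=1$, $J=N$, $L=\nu$ and $\Lambda_1(v)=h_v(0)/\delta$. The samples are bounded, so we may take $\Gamma=K/\delta$. Newton's formula
$$h_v(t)=\sum_{j\le t}\binom tj h_{\zeta^jv}(0)$$
shows that $\|P_v\|_\delta\le K\|v\|_*$.

Let $X_k$ consist of the values $v(0)$, $v\in\mathcal W_k$, for which $\sum_cv^c(0)f_c$ vanishes on the equilibria. For such $v$, the form $P_v$ vanishes there too. The chains with $n_c>k$ involve only the $m_k=\#\{a:\nu_a>k\}$ longest channels. So $X_k$ is defined by at most $m_k(m_k+1)/2$ equations. Since $\sum_cn_c=n(n+1)/2$, $\sum_km_k=n$ and $m_k\le m$,
$$d\ge\frac{n(n+1)}2-\frac{n(m+1)}2=\frac{n(n-m)}2.$$
Lemma D1 gives a $v$ with $\|v\|_*=1$ and $\|v(0)\|\ge\kappa\delta^{(N+\nu-1)/d}$. A constant multiple of $P_v$ is the required form. ∎

## E Proof of lemma 5

Draw $C=I+\tau G$, where $G$ is standard normal in $\mathcal S$ and $\tau=1/(4\sqrt p)$. By Markov's inequality, $\|\tau G\|\le1/2$ with probability at least $3/4$, and then $C\in\mathcal K$. So the event
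$$\mathcal E=\{C\in\mathcal K,\ \|\hat U-U^*(C)\|\le\eta\}$$
has probability at least $3/8$.

Condition on the readings and on the learner's random choices. This fixes the list, the answer $\hat U$ and the form $P$. Each $z_t$ is a function of earlier readings and random choices, so the likelihood of $C$ is proportional to $\exp(-\sum_t(c_t-C(z_t))^2/2\delta^2)$. The posterior is therefore normal.

Condition further on the line through $C$ in the direction $P$. The parameter $s$ along this line is normal, with variance
$$\Big(\tau^{-2}\|P\|^2+\delta^{-2}\sum_tP(z_t)^2\Big)^{-1}\ge\tau^2.$$
By hypothesis, the values of $s$ for which $\mathcal E$ occurs form a set of diameter at most $2\eta/\mu$. Hence
$$\frac38\le\frac{2\eta}{\mu\tau\sqrt{2\pi}}\le\frac{\eta}{\mu\tau},$$
and $\eta\ge\mu/(11\sqrt p)$. ∎

## F Proof of lemma 6

The constants in Lemma 4 grow because repeated differencing amplifies a signal. We offset this with an averaging filter. Put
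$$b=\lceil\log_2(1/\delta)\rceil,\qquad\ell=\min(b,\lfloor n/26\rfloor),\qquad R=\lfloor n/(26\ell)\rfloor,\qquad M=\lfloor n/2\rfloor.$$
Then $n\le2^b$ and $n/52\le R\ell\le n/26$. Also, either $\ell=b$ or $R=1$. Define
$$W=\frac{1+\sigma+\dots+\sigma^{R-1}}R,\qquad Z=\frac{R(1-\sigma)}2.$$
Since $WZ=(1-\sigma^R)/2$, the absolute values of the coefficients of $W^{13\ell}Z^j$ sum to at most one for every $j\le13\ell$.

Let $f_c=y_0y_c$ for $1\le c\le M$. For a polynomial vector $v$ of degree at most $\ell$, put
$$P_v=\sum_{c=1}^MW^{13\ell}\,v^c(Z)\,f_c.$$
The degree in $\sigma$ is at most $13\ell(R-1)+\ell<n/2$, so $P_v\in\mathcal Q_1$. It contains no squares, so its trace is zero. At $\sigma=1$ we have $W=1$ and $Z=0$, so $\|\Phi(P_v)\|=\|v(0)\|$.

Extend $y$ by zeros. As in Appendix D, the same formula defines a sequence $h_v(t)$ for $v$ of any degree. We have $|f_c(t)|\le1$ and $M(\ell+1)\le n^2$. Therefore, for $\deg v\le\ell$,
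$$\|P_v\|\le n\|v\|,\qquad|h_{\zeta^jv}(t)|\le n\|v\|\quad(0\le j\le12\ell,\ t\ge0). \tag{8}$$

Cover the times $0,\dots,N-1$ by $T\le52(N+n)/n$ blocks of length $R\ell$, starting at $t_1,\dots,t_T$. Apply Lemma D1 with
$$\Lambda_\tau(v)=2^{6b}h_v(t_\tau),\qquad J=12\ell,\qquad n_c=L=\ell+1,\qquad\Gamma=2^{7b},\qquad X_k=\mathbb R^M.$$
It gives a $v$ with $\|v\|_*=1$ and
$$\|v(0)\|\ge(2^{15b})^{-13T/(2M)}\ge\delta^{K_0(N+n)/n^2}.$$
The last step uses $M\ge n/3$ and $2^{-b}\ge\delta^2$, and $K_0$ is absolute.

It remains to bound $P_v(z_t)=h_v(t)$. For $0\le s<R\ell$, Newton's formula with remainder and the identity $\sigma-1=-2Z/R$ give
$$|h_v(t_\tau+s)|\le\sum_{j<J}\binom sj\Big(\frac2R\Big)^j|h_{\zeta^jv}(t_\tau)|+\binom sJ\Big(\frac2R\Big)^J\sup_t|h_{\zeta^Jv}(t)|.$$
Here $\binom sj(2/R)^j\le(2\ell)^j/j!$, and $\|v\|_*=1$ implies $|h_{\zeta^jv}(t_\tau)|\le2^{-6b}$ for $j<J$. So the sum is at most $e^{2\ell}2^{-6b}\le2^{-3b}$.

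If $R=1$, then $s<J$ and the remainder is zero. Otherwise $\ell=b$, and (8) bounds the remainder by $n(e/6)^{12b}\le2^{-11b}$. In both cases $|P_v(z_t)|\le2^{-2b}\le\delta/n$ for all $t<N$. Consequently
$$\|P_v\|_\delta^2\le n^2+N/n^2\le4n^2,$$
and $P=P_v/(2n)$ has the stated properties. ∎
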